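# Convex Envelopes and the Complexity of Surrogate Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett *et al.* (2006) characterized the surrogate losses that are statistically sound for classification, and Nock and Nielsen (2009) gave one boosting algorithm for a large convex family of them. In this paper, we show that convexity is necessary. Over linear separators of unbounded dimension and norm, every continuous, classification calibrated, non-convex loss is NP-hard to minimize to within some constant. If the loss is also monotone near $\pm\infty$ and subquadratic on one side, we determine its exact approximation threshold. Smaller ratios are NP-hard, and the threshold is reached, under a computability assumption, by minimizing the convex envelope and rescaling. When the output may be an oblique decision tree of any constant size, the threshold becomes the largest ratio of two generalized entropies. Finally, if some linear separator has a prescribed finite rational distribution of margins, then the best error that such trees can guarantee in polynomial time is half the best rescaled hinge loss of that distribution, unless P = NP.

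## 1 Introduction

This paper asks which surrogate losses can be minimized efficiently over linear separators, and what can still be guaranteed for the others.

The statistical side of the question is well understood: the sound surrogates are the *classification calibrated* ones [3]. Nock and Nielsen [22] took up the algorithmic side. They gave a single boosting scheme for strictly convex calibrated losses, and tied linear separators to decision trees through a generalized entropy, the *signature* of the loss. Many calibrated losses are not convex, however. They are attractive because convex losses are fragile under label noise [20,21], and one may hope that a mild departure from convexity costs nothing.

The negative results that we know are of two kinds. The first kind concerns particular losses. The 0/1 loss is NP-hard to approximate [1]. It is even NP-hard to beat random guessing on almost separable samples [12,13,15], also with somewhat richer classifiers [7,14], and stronger assumptions rule out all efficient learners [9,26]. Hardness is also known for the sigmoid [25] and for bounded regression losses [27]. The second kind concerns particular algorithms: hinge loss is essentially the best *convex* surrogate [4], and convex surrogates remain limited with kernels [10]. These results leave open whether a loss close to a convex one is tractable, and whether some other algorithm can do better on it than convex minimization.

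We answer both questions for linear separators of unbounded dimension and norm. Every continuous calibrated loss that is not convex is NP-hard to approximate within some constant (Theorem 3). For those that are monotone near $\pm\infty$ and subquadratic on one side, which includes all non-increasing ones, we give the exact threshold (Theorem 2). Provided the loss can be evaluated and its convex envelope minimized efficiently, the best algorithm minimizes the envelope and then multiplies the separator by a scalar.

The same analysis applies when the output may be an oblique decision tree of any constant size. For a continuous loss that is subquadratic on one side, the threshold then depends only on signatures (Theorem 4). For the error of such trees, one linear program is optimal for all continuous surrogates and all rational distributions of margins at once (Theorem 5 and Corollary 1).

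All our lower bounds come from one reduction (Theorem 1). It hides a separator whose outputs have any prescribed distributions on a few groups of examples, so that only their means and variances can be exploited. Its ingredients are known: smooth Label Cover [18], its encoding as a linear subspace [8,16,19], and moment matching with a central limit theorem [13]. Functions of several halfspaces were handled in [14,19], and matching a relaxation by a reduction is the theme of [23]. What is new is the exact characterization. It rests on the fact that a subquadratic loss charges almost nothing for variance, so that only means remain, and these see only the convex envelope.

Section 2 gives the settings and Section 3 the properties of losses that we need. Section 4 builds the reduction. Sections 5 and 6 apply it to linear separators and to decision trees. Section 7 gives examples and states the limits of the results.

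## 2 Learning Settings

### 2.1 Samples and Classifiers

A *sample* $\mathcal S$ is a multiset of $m$ examples $(\boldsymbol o,y)$, with observation $\boldsymbol o\in\mathbb Q^n$ and class $y\in\{-1,+1\}$. The dimension $n$ is part of the input.

A *linear separator* (LS) is a function $H(\boldsymbol o)\doteq\boldsymbol\alpha^\top\boldsymbol o$, where $\boldsymbol\alpha\in\mathbb R^n$ is unconstrained. A *$k$-DT* is an oblique decision tree with at most $k$ internal nodes. Each node tests whether $H_t(\boldsymbol o)\ge\theta_t$, for some LS $H_t$ and real $\theta_t$, and each leaf outputs a real number.

The *edge* of a classifier $H$ on an example is its unnormalized margin $yH(\boldsymbol o)$. For $\ell:\mathbb R\to\mathbb R_+$, let

$$R_\ell(H)\doteq\frac1m\sum_{(\boldsymbol o,y)\in\mathcal S}\ell(yH(\boldsymbol o))\ ,\qquad \mathrm{opt}_\ell\doteq\inf_{H\in\mathrm{LS}}R_\ell(H)\ .$$

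The *error* of $H$ is its risk for the 0/1 loss $1_{x\le0}$.

We write $\ell_C\doteq\min\{\ell,C\}$ and $x_+\doteq\max\{x,0\}$. A random variable is *simple* if it takes finitely many values. It is *rational* if, in addition, its values and their probabilities are rational. The letters $G$ and $\boldsymbol G$ denote a standard Gaussian variable and vector, independent of everything else.

### 2.2 Our Computational Setting

Losses and accuracies are fixed and only the sample varies. We say that it is *NP-hard to distinguish A from B* if a polynomial-time reduction maps satisfiable 3-CNF formulas to samples with property A, and unsatisfiable ones to samples with property B.

We say that $\psi$ is *NP-hard to approximate within $\rho$* if, for some constants $a\ge0$ and $b>\rho a$, it is NP-hard to distinguish $\mathrm{opt}_\psi\le a$ from $\mathrm{opt}_\psi\ge b$. If risks can be evaluated efficiently and P $\ne$ NP, no polynomial-time algorithm then guarantees an LS of risk at most $\rho\cdot\mathrm{opt}_\psi+\varepsilon$ with $\varepsilon<b-\rho a$.

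## 3 Losses and Their Envelopes

### 3.1 Signatures and Calibration

**Definition 1.** *A loss is a continuous function $\psi:\mathbb R\to\mathbb R_+$ with $\inf\psi=0$. It is subquadratic if $\liminf_{|x|\to\infty}\psi(x)/x^2=0$.*

The condition $\inf\psi=0$ is a normalization. One side is enough for a loss to be subquadratic, so every non-increasing loss qualifies, including the exponential loss.

The *signature* of any $\ell:\mathbb R\to\mathbb R_+$ is

$$L_\ell(\eta)\doteq\inf_x\{\eta\,\ell(x)+(1-\eta)\,\ell(-x)\}\ ,\qquad\eta\in[0,1]\ .\tag1$$

For the balanced convex losses of [22], this is the signature defined there, up to sign and normalization. As a finite infimum of affine functions, $L_\ell$ is concave and upper semicontinuous, hence continuous on $[0,1]$.

A loss is *calibrated* [3] if, for every $\eta\in[0,1]$ other than $1/2$, the infimum (1) strictly increases under the constraint $x(2\eta-1)\le0$. We only use the case $\eta=1$:

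$$\inf_{x\le0}\psi(x)>0\ .\tag2$$

### 3.2 Convex Envelopes

The *convex envelope* $\psi^{\star\star}$ of a loss is its largest convex minorant. It is again a loss. By Carathéodory's theorem, $\psi^{\star\star}(x)$ is the infimum of $\mathbf E\psi(Y)$ over variables $Y$ with mean $x$ and at most two values. The next Lemma shows that a subquadratic loss lets us also prescribe the variance.

**Lemma 1.** *Let $\psi$ be a loss, $x\in\mathbb Q$ and $\varepsilon\in(0,1]$. There is a rational $Y$ with $\mathbf EY=x$ and $\mathbf E\psi(Y)\le\psi^{\star\star}(x)+\varepsilon$. If $\psi$ is subquadratic, $Y$ can be given any sufficiently large rational variance.*

**Proof:** Take a nearly optimal variable with at most two values, move these values to nearby rationals, and adjust the probabilities to keep the mean. By continuity, this gives a rational $Y_0$ with mean $x$ and $\mathbf E\psi(Y_0)\le\psi^{\star\star}(x)+\varepsilon/2$.

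Now choose rationals $z_j$ with $d_j\doteq|z_j-x|\to\infty$ and $\psi(z_j)=o(d_j^2)$. Let $Y_j$ equal $z_j$ with probability $1/(1+d_j)$, and otherwise the point at distance 1 from $x$ on the opposite side. It has mean $x$ and variance $d_j$, and

$$c_j\doteq\mathbf E\psi(Y_j)\le\psi(z_j)/d_j+\max\{\psi(x-1),\psi(x+1)\}=o(d_j)\ .$$

Mix the laws of $Y_0$ and $Y_j$, giving the latter a rational weight $t_j$ between $\varepsilon/(4+4c_j)$ and $\varepsilon/(2+2c_j)$. The mixture has mean $x$, expected loss at most $\psi^{\star\star}(x)+\varepsilon$, and variance at least $t_jd_j\to\infty$. Variance is linear on laws with a fixed mean, so mixing again with $Y_0$ gives all intermediate rational variances. □

### 3.3 Effective Losses

Our hardness results need no computability assumption. Our algorithms need the following one.

**Definition 2.** *A loss $\psi$ is effective if two tasks can be done in polynomial time to any fixed additive accuracy: evaluating $\min\{R_\psi(H),\psi(0)+1\}$ for a rational LS $H$, and finding an LS that minimizes the convex risk $R_{\psi^{\star\star}}$.*

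The second task is ordinary convex surrogate minimization. It is always feasible when $\psi(x)=O(1+|x|)$. Indeed, $\psi^{\star\star}$ is then Lipschitz, so some maximum $c$ of finitely many rational affine functions satisfies $c\le\psi^{\star\star}\le(1+\varepsilon)c+\varepsilon$, and minimizing $R_c$ is a linear program.

We shall discretize by rounding towards zero.

**Lemma 2.** *Let $\psi$ be a loss that is monotone near $+\infty$ and near $-\infty$, and let $\varepsilon>0$. There are rationals $M\ge1$ and $\gamma\in(0,1)$ such that $\psi(z')\le\psi(z)+\varepsilon$ whenever $z'$ lies between $0$ and $z$ and one of the following holds: $|z'|\ge M$, or $|z|\le(1+\gamma)|z'|$, or $|z|\le\gamma$.*

**Proof:** On each tail, $\psi$ either is non-decreasing in $|z|$ or has a finite limit. This gives $M$. In the remaining cases, $z$ and $z'$ lie in $[-2M,2M]$ at distance at most $\gamma M$, and uniform continuity gives $\gamma$. □

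With this $\gamma$, let $\Gamma(a,b)$ be the grid made of $0$ and the points $\pm a(1+\gamma)^j$, for $j=0,1,\dots$ up to the first $j$ with $a(1+\gamma)^j\ge b$.

## 4 A Geometric Problem

### 4.1 Flat Subspaces

Call a vector $\boldsymbol x$ *$\beta$-flat* if $\|\boldsymbol x\|_\infty\le\beta\|\boldsymbol x\|_2$. We show that it is hard to tell whether a subspace contains a point made of coordinate vectors, or only points made mostly of flat vectors. This is a variant of the subspace lemmas of [8,16]. It assumes no bound on norms and treats $k$ points together.

We start from the hardness of Label Cover [2,11,24], in the following form. For every $\zeta>0$, there are an integer $N$ and a polynomial-time reduction that maps a 3-CNF formula to a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$ with maps $\pi_e:[N]\to[N]$, $e\in\mathcal E$. All vertices of $\mathcal V$ have the same degree. A labeling $A$ of the vertices satisfies $e=(u,v)$ if $\pi_e(A(v))=A(u)$. If the formula is satisfiable, some labeling satisfies all of $\mathcal E$. Otherwise, none satisfies more than a fraction $\zeta$ of it.

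**Lemma 3.** *Fix $k\ge1$ and $\beta\in(0,1)$. There are a finite set $\Lambda$ and a polynomial-time reduction that maps a 3-CNF formula to a set $\mathcal B$ of blocks and a rational basis of a subspace $\mathbb A\subseteq(\mathbb R^\Lambda)^{\mathcal B}$, with the following properties.*

*(a) If the formula is satisfiable, there is $\boldsymbol b\in\mathbb A$ such that every $\boldsymbol b_v$, $v\in\mathcal B$, is a coordinate vector.*

*(b) Otherwise, let $\mathbb A'\subseteq\mathbb A$ be any subspace of dimension at most $k$. For at least a fraction $1-\beta$ of the blocks $v$, all vectors $\boldsymbol b_v$ with $\boldsymbol b\in\mathbb A'$ are $\beta$-flat.*

**Proof:** Take $\zeta\doteq\beta^3/(8\cdot9^k)$, the corresponding $N$, and $J\doteq\lceil10^4N^4/\beta^4\rceil$. Let $\mathcal B\doteq\mathcal V^J$ and $\Lambda\doteq[N]^J$.

A *link* consists of a block $v=(v_1,\dots,v_J)$, an index $i$, and an element $e=(u,v_i)$ of $\mathcal E$. Its *foot* is $w\doteq(i,u,(v_j)_{j\ne i})$. Its *projection* $\pi:\Lambda\to\Lambda$ applies $\pi_e$ to coordinate $i$ and leaves the others unchanged. We use three facts.

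1. Every fibre of $\pi$ has at most $N$ elements.
2. For a uniform link at a given block, two distinct labels have the same projection with probability at most $1/J$. Indeed, they must agree outside coordinate $i$.
3. If the formula is unsatisfiable, a labeling $A$ of blocks and feet by elements of $\Lambda$ has $\pi(A(v))=A(w)$ on at most a fraction $\zeta$ of the links. Indeed, once $i$ and $(v_j)_{j\ne i}$ are fixed, $e$ is uniform in $\mathcal E$ and the $i$-th coordinates of $A$ label the original graph.

For $\boldsymbol x\in\mathbb R^\Lambda$, let $\pi\boldsymbol x$ be the vector with entries $(\pi\boldsymbol x)(c)\doteq\sum_{a:\pi(a)=c}\boldsymbol x(a)$. Let $\mathbb A$ be the set of $\boldsymbol b$ for which $\pi\boldsymbol b_v$ depends only on the foot $w$ of the link, and write $\boldsymbol b_w$ for this vector. These are polynomially many linear equations, so Gaussian elimination gives a basis.

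If $A$ satisfies all of $\mathcal E$, let $\boldsymbol b_v$ be the indicator of $(A(v_1),\dots,A(v_J))$. This proves (a).

For (b), call a block $v$ *bad* if $\boldsymbol b_v$ is not $\beta$-flat for some $\boldsymbol b\in\mathbb A'$. For each bad block, fix such a vector $\boldsymbol x_v$ and a label $a_v$, scaled so that $\boldsymbol x_v(a_v)=\|\boldsymbol x_v\|_\infty=1$. Then $\|\boldsymbol x_v\|_2<1/\beta$. So at most $100N^2/\beta^2$ labels $a$ are *large*, meaning that $|\boldsymbol x_v(a)|>1/(10N)$. They form at most $J/2$ pairs. By fact 2, at least half of the links at $v$ are injective on large labels.

Consider such a link, with foot $w$. The vector $\boldsymbol z\doteq\pi\boldsymbol x_v$ belongs to $\mathbb A'_w\doteq\{\boldsymbol b_w:\boldsymbol b\in\mathbb A'\}$. In each fibre there is at most one large label, and by fact 1 the others contribute at most $0.1$ in absolute value. Hence $\boldsymbol z(\pi(a_v))\ge0.9$. Moreover,

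$$\|\boldsymbol z\|_\infty\le1.1\quad\text{and}\quad|\{c:|\boldsymbol z(c)|\ge0.6\}|\le4/\beta^2\ ,\tag3$$

because each $c$ counted here has in its fibre a label $a$ with $|\boldsymbol x_v(a)|\ge1/2$.

For each foot $w$, choose a maximal family of vectors of $\mathbb A'_w$ that satisfy (3) and are at mutual $L_\infty$ distance more than $0.3$. Since $\dim\mathbb A'_w\le k$, comparing volumes bounds its size by $(1.25/0.15)^k\le9^k$. Let $\Lambda_w$ be the set of labels at which some member has absolute value at least $0.6$. Then $|\Lambda_w|\le4\cdot9^k/\beta^2$. By maximality, the vector $\boldsymbol z$ above is within $0.3$ of a member, so $\pi(a_v)\in\Lambda_w$.

Label each bad block $v$ by $a_v$, each foot $w$ with $\Lambda_w\neq\emptyset$ by a uniform element of $\Lambda_w$, and the rest arbitrarily. If a fraction $f$ of the blocks is bad, the expected fraction of satisfied links is at least $f\beta^2/(8\cdot9^k)$. Fact 3 gives $f\le\beta$. □

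### 4.2 A Two-Moment Theorem

**Definition 3.** *A template is a finite list of groups $(p_g,y_g,Y_g)$. The weights $p_g$ are positive rationals of sum 1, each $y_g$ is a class, and each $Y_g$ is a rational random variable. We write $\mu_g$ and $\sigma_g$ for its mean and standard deviation.*

We use the following theorem of Bentkus [6]. Let $\boldsymbol X_a$ be independent centered vectors in $\mathbb R^d$ whose sum has identity covariance. Then, for an absolute constant $c_0$ and every convex Borel set $\mathbb K$,

$$\Big|\mathbf{Pr}\Big[\sum_a\boldsymbol X_a\in\mathbb K\Big]-\mathbf{Pr}[\boldsymbol G\in\mathbb K]\Big|\le c_0\,d^{1/4}\sum_a\mathbf E\|\boldsymbol X_a\|_2^3\ .\tag4$$

**Theorem 1.** *Fix a template, $k\ge1$ and $\delta>0$. A polynomial-time reduction maps a 3-CNF formula to a sample divided into parts $\mathcal S_g$, of relative size $p_g$ and class $y_g$, with the following properties.*

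*(a) If the formula is satisfiable, there is an LS whose outputs on each $\mathcal S_g$ have exactly the law of $Y_g$.*

*(b) Otherwise, let $\boldsymbol H=(H_1,\dots,H_k)$ be any $k$ linear separators. There is a simple random pair $(\boldsymbol s,\Sigma)$, made of a vector and a positive semidefinite matrix, such that for every $g$ and every convex Borel set $\mathbb K\subseteq\mathbb R^k$,*

$$\Big|\mathbf{Pr}_{\mathcal S_g}[\boldsymbol H(\boldsymbol o)\in\mathbb K]-\mathbf{Pr}[\mu_g\boldsymbol s+\sigma_g\Sigma^{1/2}\boldsymbol G\in\mathbb K]\Big|\le\delta\ .\tag5$$

**Proof:** Let $\omega\ge0$ bound $\mathbf E|Y_g-\mu_g|^3/\sigma_g^3$ over the groups with $\sigma_g>0$. Apply Lemma 3 with $\beta$ so small that $\beta(1+c_0k^{5/4}\omega)\le\delta$.

To draw an example, choose $g$ with probability $p_g$, a uniform block $v$, and a vector $\boldsymbol\xi\in\mathbb Q^\Lambda$ of independent copies of $Y_g$. The class is $y_g$. The observation is the linear form $\boldsymbol b\mapsto\boldsymbol\xi^\top\boldsymbol b_v$, written in the basis of $\mathbb A$ (if $\mathbb A$ is trivial, use one null coordinate). The pair $(g,\boldsymbol\xi)$ takes a constant number of values, with fixed rational probabilities. Listing all outcomes with the right multiplicities therefore gives a sample of size $O(|\mathcal B|)$.

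Linear separators correspond to points $\boldsymbol b\in\mathbb A$. For the point of Lemma 3(a), the output is one coordinate of $\boldsymbol\xi$, determined by $v$. This proves (a).

For (b), let $\mathbb A'$ be spanned by the $k$ points that define $\boldsymbol H$, and let $\mathrm B_v$ be the $|\Lambda|\times k$ matrix of their components at $v$. Thus $\boldsymbol H(\boldsymbol o)=\mathrm B_v^\top\boldsymbol\xi$. Define $(\boldsymbol s,\Sigma)\doteq(\mathrm B_v^\top\boldsymbol1,\mathrm B_v^\top\mathrm B_v)$, with $v$ uniform.

Condition on a block that is not bad. If $\sigma_g=0$ or $\mathrm B_v=0$, the two laws in (5) coincide. Otherwise, let the columns of $\mathrm Q$ be an orthonormal basis of the range of $\mathrm B_v$. Every unit vector of this range is $\beta$-flat. So the rows $\boldsymbol q_a$ of $\mathrm Q$ satisfy $\|\boldsymbol q_a\|_2\le\beta$, and also $\sum_a\|\boldsymbol q_a\|_2^2\le k$. We have

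$$\boldsymbol H(\boldsymbol o)=\mu_g\boldsymbol s+\sigma_g\mathrm B_v^\top\mathrm Q\,\boldsymbol W\ ,\qquad\boldsymbol W\doteq\sum_a\frac{\xi_a-\mu_g}{\sigma_g}\,\boldsymbol q_a\ .$$

The vector $\boldsymbol W$ has identity covariance, and affine preimages of convex sets are convex. By (4), replacing $\boldsymbol W$ by a standard Gaussian changes the probability of $\mathbb K$ by at most $c_0k^{1/4}\cdot\omega\beta k$. After this replacement, $\mathrm B_v^\top\mathrm Q\boldsymbol W$ is Gaussian with covariance $\Sigma$. Bad blocks add at most $\beta$ to the difference. □

For a single separator, we use the Theorem in the following form.

**Lemma 4.** *Fix a template whose classes are all $+1$, a loss $\psi$, a continuous $f\ge0$ with finite limits at $\pm\infty$, and $\varepsilon>0$. It is NP-hard to distinguish*

$$\mathrm{opt}_\psi\le\sum_gp_g\mathbf E\psi(Y_g)\quad\text{from}\quad\mathrm{opt}_f\ge\inf_{s\in\mathbb R,\,\tau\ge0}\sum_gp_g\mathbf Ef(s\mu_g+\tau\sigma_gG)-\varepsilon\ .$$

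**Proof:** The function $f$ is uniformly within $\varepsilon/3$ of a function with finitely many steps. Apply (5) to each step, with $k=1$ and $\delta$ small enough. Then bound the average over $(s,\tau)=(\boldsymbol s,\Sigma^{1/2})$ from below by the infimum. □

Using a single class is only a convenience, since $(\boldsymbol o,+1)$ and $(-\boldsymbol o,-1)$ have the same edge under every LS.

## 5 Applications on Linear Separators

### 5.1 The Approximation Threshold

**Definition 4.** *The threshold $\rho_{\mathrm{LS}}(\psi)$ is the least $\rho\ge1$ such that*

$$\inf_{s\in\mathbb R}\mathbf E\psi(sX)\le\rho\cdot\mathbf E\psi^{\star\star}(X)\quad\text{for every simple }X\ .\tag6$$

*It is infinite if there is no such $\rho$.*

Inequality (6) says that Algorithm 1 loses a factor of at most $\rho$. The next two Lemmas turn any violation of (6) into a hardness result.

> **Algorithm 1:** Envelope-LS$(\mathcal S,\psi,\varepsilon)$
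>
> 1. Find an LS $H$ with $R_{\psi^{\star\star}}(H)\le\mathrm{opt}_{\psi^{\star\star}}+\varepsilon$. If all its edges are zero, output it.
> 2. Let $x_{\min}$ and $x_{\max}$ be the least and largest absolute values of its non-zero edges. Take $M,\gamma$ from Lemma 2.
> 3. Evaluate $\min\{R_\psi(sH),\psi(0)+1\}$ within $\varepsilon$ for each $s\in\Gamma(\gamma/x_{\max},M/x_{\min})$.
>
> **Output:** the separator $sH$ with the least value.

**Lemma 5.** *A calibrated loss with $\psi^{\star\star}(0)=0$ is NP-hard to approximate within every $\rho$.*

**Proof:** For any $a>0$, Lemma 1 gives a rational centered $Y$ with $\mathbf E\psi(Y)\le a$. Apply Theorem 1 to the single group $(1,+1,Y)$, with $k=1$ and $\delta=1/6$. Satisfiable formulas give $\mathrm{opt}_\psi\le a$. Otherwise, (5) with $\mathbb K=(-\infty,0]$ shows that every LS has a non-positive edge on at least a third of the sample. Then $\mathrm{opt}_\psi\ge\frac13\inf_{x\le0}\psi(x)$, which is positive by (2) and independent of $a$. □

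**Lemma 6.** *Let $\psi$ be a subquadratic loss. Let $\ell\ge0$ be continuous, with limits in $[0,\infty]$ at $\pm\infty$, at least one of them infinite. For every simple $X$ and $\varepsilon>0$, it is NP-hard to distinguish*

$$\mathrm{opt}_\psi\le\mathbf E\psi^{\star\star}(X)+\varepsilon\quad\text{from}\quad\mathrm{opt}_\ell\ge\inf_s\mathbf E\ell(sX)-\varepsilon\ .$$

**Proof:** Let $V\doteq\inf_s\mathbf E\ell(sX)\le\ell(0)$, and let $p$ be the least probability of a value of $X$. Take a small rational $q\in(0,1)$, and $C>\max\{\ell(0)/p,\,3\ell(0)/q\}$. Then $\mathbf E\ell_C(sX)\ge V$ for all $s$, since one truncated value already contributes $pC\ge V$.

The function $\ell_C$ is continuous with finite limits. So it is uniformly continuous, and $\ell_C((1+t)z)\to\ell_C(z)$ uniformly in $z$ as $t\to0$. We may thus perturb the probabilities and the non-zero values of $X$ to make it rational, while changing $\mathbf E\psi^{\star\star}(X)$ by at most $q$ and keeping $\mathbf E\ell_C(sX)\ge V-q$ for all $s$.

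For each value $x$ of $X$, create a group of weight $(1-q)\mathbf{Pr}[X=x]$. Its variable $Y_x$ comes from Lemma 1, with mean $x$ and $\mathbf E\psi(Y_x)\le\psi^{\star\star}(x)+q$. Choose $\tau_0>0$ such that

$$\mathbf E\ell_C(z+\tau\sigma_xG)\ge\ell_C(z)-q\quad\text{for all }z,\ x\text{ and }\tau\le\tau_0\ .$$

Add a last group of weight $q$, whose variable is centered and has expected loss at most $\psi(0)+1$. By Lemma 1, its standard deviation $\sigma$ can be as large as we like. Since $\ell_C=C$ on a half-line, we can ensure that $\mathbf E\ell_C(\tau\sigma G)\ge C/3$ for all $\tau\ge\tau_0$.

Apply Lemma 4 with $f=\ell_C$ and accuracy $q$. Its first bound exceeds the original $\mathbf E\psi^{\star\star}(X)$ by at most $q(3+\psi(0))$. In its second bound, the sum is at least $(1-q)(V-2q)$ when $\tau\le\tau_0$, and at least $qC/3\ge V$ when $\tau\ge\tau_0$. Since $\ell\ge\ell_C$, a small enough $q$ gives the statement. □

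**Theorem 2.** *Let $\psi$ be a calibrated subquadratic loss that is monotone near $+\infty$ and near $-\infty$.*

*(a) If $\psi$ is effective and $\rho_{\mathrm{LS}}(\psi)$ is finite, then for every $\varepsilon>0$ an LS of risk at most $\rho_{\mathrm{LS}}(\psi)\cdot\mathrm{opt}_\psi+\varepsilon$ can be found in polynomial time.*

*(b) For every $\rho$ with $1\le\rho<\rho_{\mathrm{LS}}(\psi)$, the loss $\psi$ is NP-hard to approximate within $\rho$.*

**Proof:** (a) Run Algorithm 1 with $\varepsilon<1/2$. The grid has $O(1+\log(x_{\max}/x_{\min}))$ points, so the time is polynomial. Round any real $s$ towards zero to a grid point $s'$. For every edge $x$ of $H$, the pair $z=sx$, $z'=s'x$ meets a condition of Lemma 2, so $R_\psi(s'H)\le R_\psi(sH)+\varepsilon$. By (6), applied to the edge of $H$ on a random example, the output has risk at most

$$\inf_sR_\psi(sH)+3\varepsilon\le\rho_{\mathrm{LS}}(\psi)R_{\psi^{\star\star}}(H)+3\varepsilon\le\rho_{\mathrm{LS}}(\psi)(\mathrm{opt}_\psi+\varepsilon)+3\varepsilon\ .$$

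Rescaling $\varepsilon$ gives (a).

(b) If $\psi^{\star\star}(0)=0$, use Lemma 5. Otherwise $\psi^{\star\star}$ is convex and not constant, so it tends to infinity on one side, and so does $\psi$. Apply Lemma 6 with $\ell=\psi$, a variable $X$ that violates (6), and a small $\varepsilon$. □

### 5.2 Convexity Is Necessary

It remains possible that rescaling repairs some non-convex loss, or that second moments help when the loss grows fast on both sides. The next Theorem excludes both possibilities. It needs no assumption on growth or monotonicity.

**Theorem 3.** *Every calibrated loss (continuous, as in Definition 1) that is not convex is NP-hard to approximate within some $\rho>1$.*

**Proof:** Write $c\doteq\psi^{\star\star}$. By Lemma 5, we may assume that $c(0)>0$.

*Case 1: $\psi$ is subquadratic.* We build a variable $X$ whose only optimal scale under $c$ is $s=1$. It takes values $x_0,\dots,x_3$, at which we choose subgradients $g_0,\dots,g_3$ of $c$.

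Let $x_0$ satisfy $\psi(x_0)>c(x_0)$. Fix $z$ with $c(z)<c(0)$. As $c\ge0$, it is not affine on the open half-line from $0$ through $z$, so it has two different subgradients there. For $g$ strictly between them, the minimizers of $c(x)-gx$ form a non-empty interval in this half-line. These intervals have disjoint interiors, so all but countably many are single points. This gives $x_1\ne0$ and $g_1$ such that

$$D(x)\doteq c(x)-c(x_1)-g_1(x-x_1)$$

vanishes only at $x_1$. Being convex and non-negative, $D$ tends to infinity on both sides.

Finally, let $x_2=t$ and $x_3=-t$, where $0<t<|z|$ and $c(\pm t)>c(z)$. Both $g_2$ and $g_3$ are non-zero with the sign of $-z$, so $g_2x_2$ and $g_3x_3$ have opposite signs. We can therefore give the four values positive probabilities with $\sum_jp_jg_jx_j=0$.

Let $\ell\doteq c+\chi\cdot(\psi-c)$, where $\chi:\mathbb R\to[0,1]$ is continuous with compact support and $\chi(x_0)=1$. Then $c\le\ell\le\psi$, and $\ell$ meets the assumptions of Lemma 6. For every $s$,

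$$\begin{aligned}\mathbf E\ell(sX)-\mathbf Ec(X)&=\mathbf E(\ell-c)(sX)+\sum_jp_j\big[c(sx_j)-c(x_j)-g_j(sx_j-x_j)\big]\\&\ge p_0\,(\ell-c)(sx_0)+p_1D(sx_1)\ .\end{aligned}$$

The last expression is continuous and positive, and it tends to infinity with $|s|$. So its infimum is positive. Since $\mathrm{opt}_\psi\ge\mathrm{opt}_\ell$, Lemma 6 concludes.

*Case 2: $\psi(x)\ge ax^2-b$ for some $a>0$ and $b$.* Enumerate the rational laws as $Y_1,Y_2,\dots$, where $Y_1=1$ and $Y_2$ is a uniform sign. For an integer $r$, consider the bounded functions

$$F_{g,r}(s,\tau)\doteq\mathbf E\psi_r(s\mu_g+\tau\sigma_gG)-\mathbf E\psi(Y_g)\ ,\qquad g\le r\ .$$

If, for some $r$, a convex combination of them has a positive infimum, we can make its weights positive and rational, and Lemma 4 concludes. We assume that this never happens and derive a contradiction.

By the minimax theorem (separation in $\mathbb R^r$), there are simple pairs $(S_r,T_r)$ with $\mathbf EF_{g,r}(S_r,T_r)\le1/r$ for all $g\le r$. The cases $g=1,2$ bound $\mathbf E\psi_r(S_r)$ and $\mathbf E\psi_r(T_rG)$, so these pairs form a tight sequence. Let $(S,T)$ be a limit in law along a subsequence.

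For fixed $C$ and $g$, we have $\psi_C\le\psi_r$ for large $r$, so $\mathbf E\psi_C(S\mu_g+T\sigma_gG)\le\mathbf E\psi(Y_g)$. By continuity, this extends to every simple $Y$, with mean $\mu$ and standard deviation $\sigma$. Letting $C\to\infty$ gives

$$\mathbf E\psi(S\mu+T\sigma G)\le\mathbf E\psi(Y)\ .\tag7$$

The zeros of $\psi$ form a non-empty compact set, contained in $(0,\infty)$ by (2). If $z$ is a zero, (7) with $Y=z$ shows that $Sz$ is almost surely a zero. Taking the least and the largest zero yields $S=1$. Taking $Y=Y_2$ yields $\kappa\doteq\mathbf ET^2<\infty$.

With $S=1$, inequality (7) holds for all translates of $\psi$. It therefore holds for the convolution $f$ of $\psi$ with a smooth density of compact support. For a narrow enough density, $f$ is not convex. As $f$ also tends to infinity on both sides, $f''$ takes both signs.

Fix $x$ and let $\Delta(u)\doteq f(x+u)-f(x)-f'(x)u$. For $h\ne0$, let $Y$ equal $x+h$ with probability $q$, and $x-qh/(1-q)$ otherwise. It has mean $x$ and variance $\sigma^2=qh^2/(1-q)$. Then (7) for $f$ reads

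$$\mathbf E\Delta(\sigma TG)\le q\Delta(h)+O(q^2)\ .$$

Since $f$ is smooth and non-negative, $\Delta(u)\ge-Ku^2$ for some $K$ and all $u$. So we can divide by $\sigma^2$, let $q\to0$, and apply Fatou's lemma:

$$\frac\kappa2f''(x)\le\frac{\Delta(h)}{h^2}=\frac12f''(x)+\frac h6f'''(x)+O(h^2)\ .\tag8$$

Letting $h\to0$ gives $\kappa f''\le f''$ everywhere. As $f''$ takes both signs, $\kappa=1$. Then (8), for small $h$ of both signs, gives $f'''=0$. Thus $f''$ is constant, a contradiction. □

## 6 Applications to Decision Trees

### 6.1 Signatures Give the Threshold

We now let the algorithm output a tree, and judge it with any function $\ell:\mathbb R\to\mathbb R_+$, continuous or not. The reference is still the best LS for $\psi$.

**Definition 5.** *The threshold $\rho_{\mathrm{DT}}(\psi,\ell)$ is the least $\rho\ge0$ such that $L_\ell\le\rho\,L_{\psi^{\star\star}}$ on $[0,1]$. It is infinite if there is no such $\rho$.*

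Algorithm 2 fits a convex LS and recalibrates it by histogram binning [28]. Its risk is close to the sum of signatures over the leaves, which is the tree criterion of [22].

> **Algorithm 2:** Envelope-DT$(\mathcal S,\psi,\ell,\varepsilon)$
>
> 1. Find an LS $H$ with $R_{\psi^{\star\star}}(H)\le\mathrm{opt}_{\psi^{\star\star}}+\varepsilon$. Take $M,\gamma$ from Lemma 2 applied to $\psi^{\star\star}$.
> 2. Create a leaf for each $t\in\Gamma(\gamma,M)$. It receives the observations for which $H(\boldsymbol o)$ rounds towards zero to $t$.
> 3. At each non-empty leaf $t$, compute the fraction $\eta_t$ of positive examples. Label it with a value within $\varepsilon$ of attaining the infimum $L_\ell(\eta_t)$.
>
> **Output:** the resulting tree.

**Theorem 4.** *Let $\psi$ be a subquadratic loss and $\ell:\mathbb R\to\mathbb R_+$ any function.*

*(a) If $\psi$ is effective and $\rho_{\mathrm{DT}}(\psi,\ell)$ is finite, then for every $\varepsilon>0$ there is a constant $k$ such that a $k$-DT with $R_\ell\le\rho_{\mathrm{DT}}(\psi,\ell)\cdot\mathrm{opt}_\psi+\varepsilon$ can be found in polynomial time.*

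*(b) If $0\le\rho<\rho_{\mathrm{DT}}(\psi,\ell)$, there are constants $a$ and $b>\rho a$ such that, for every fixed $k$, it is NP-hard to distinguish "$\mathrm{opt}_\psi\le a$" from "every $k$-DT has $R_\ell\ge b$".*

**Proof:** (a) Write $\rho^*\doteq\rho_{\mathrm{DT}}(\psi,\ell)$. The grid does not depend on the sample, and its cells are cut out by tests $\pm H(\boldsymbol o)\ge t$, so the tree has constant size. By continuity of $L_\ell$ and compactness of $[0,1]$, step 3 can use a fixed finite table indexed by rational intervals of $\eta$.

Let $w_t$ be the fraction of the sample at leaf $t$. The output has risk at most

$$\sum_tw_tL_\ell(\eta_t)+\varepsilon\le\rho^*\sum_tw_t\big[\eta_t\psi^{\star\star}(t)+(1-\eta_t)\psi^{\star\star}(-t)\big]+\varepsilon\ .$$

By Lemma 2, the last sum is at most $R_{\psi^{\star\star}}(H)+\varepsilon\le\mathrm{opt}_\psi+2\varepsilon$. Rescaling $\varepsilon$ gives (a).

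(b) By continuity, there are rationals $\eta\in(0,1)$ and $x$, and $\varepsilon\in(0,1]$, such that

$$a\doteq\eta\,\psi^{\star\star}(x)+(1-\eta)\,\psi^{\star\star}(-x)+\varepsilon$$

satisfies $\rho a<L_\ell(\eta)$. Fix $b$ strictly between these two numbers.

Lemma 1 gives rational variables $Y$ and $Y'$, with means $x$ and $-x$ and with *the same variance*, whose expected losses are at most $\psi^{\star\star}(x)+\varepsilon$ and $\psi^{\star\star}(-x)+\varepsilon$. Apply Theorem 1 to the groups $(\eta,+1,Y)$ and $(1-\eta,-1,-Y')$. Satisfiable formulas give $\mathrm{opt}_\psi\le a$.

For an unsatisfiable formula, take any $k$-DT and let $\boldsymbol H$ list its separators. Its leaves divide $\mathbb R^k$ into at most $k+1$ convex sets. The two groups have the same mean and variance, so they share one Gaussian mixture in (5). Let $P_j$ be the probability of leaf $j$ under this mixture. At least a fraction $(P_j-\delta)_+$ of each class reaches that leaf. Since $\ell\ge0$, whatever the leaf values,

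$$R_\ell\ge\sum_j(P_j-\delta)_+\,L_\ell(\eta)\ge(1-(k+1)\delta)\,L_\ell(\eta)\ .\tag9$$

This is at least $b$ for $\delta$ small enough. □

### 6.2 Margins

A surrogate risk summarizes the distribution of edges by one number. We can also ask what the whole distribution is worth. Say that $\mathcal S$ *realizes* a rational variable $Y$ if the edges of some LS on $\mathcal S$ have the law of $Y$. Let

$$h(Y)\doteq\min_{s\in\mathbb R}\mathbf E(1-sY)_+\ .$$

Part (a) below is the random threshold argument of [17]. Part (b) shows that it cannot be improved, for any $Y$.

**Theorem 5.** *(a) There is a polynomial-time algorithm, independent of $Y$, that outputs a 1-DT of error at most $h(Y)/2$ on every sample that realizes $Y$.*

*(b) For every rational $Y$, fixed $k$ and $\varepsilon>0$, it is NP-hard to distinguish "$\mathcal S$ realizes $Y$" from "every $k$-DT has error at least $h(Y)/2-\varepsilon$".*

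**Proof:** (a) Find by linear programming an LS $H$ that minimizes the risk for hinge loss $(1-x)_+$. This risk is at most $h(Y)$. Predict $+1$ iff $H(\boldsymbol o)\ge\theta$. For $\theta$ uniform in $[-1,1]$, an example is misclassified with probability at most $(1-yH(\boldsymbol o))_+/2$. Output the best of the at most $m+1$ inequivalent thresholds.

(b) By linear programming duality,

$$h\doteq h(Y)=\max\Big\{\sum_xq_x\ :\ 0\le q_x\le\mathbf{Pr}[Y=x],\ \sum_xq_xx=0\Big\}\ .$$

A rational optimal solution writes the law of $Y$ as a mixture of a centered $Y'$, with weight $h$, and some $Y''$, with weight $1-h$. Apply Theorem 1 to the groups

$$(h/2,+1,Y')\ ,\qquad(h/2,-1,-Y')\ ,\qquad(1-h,+1,Y'')\ ,$$

omitting those of weight zero. Satisfiable formulas give samples that realize $Y$. The first two groups have the same mean and variance. So for unsatisfiable formulas, (9) applies to their union, with $\eta=1/2$ and the 0/1 loss. The error is thus at least $(1-(k+1)\delta)h/2$, and a small $\delta$ concludes. □

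**Corollary 1.** *Let $\psi$ be any loss. If $\psi^{\star\star}(0)>0$, the algorithm of Theorem 5 has error at most $\mathrm{opt}_\psi/(2\psi^{\star\star}(0))$ on every sample. In all cases, for fixed $k$ and $\varepsilon>0$, it is NP-hard to distinguish "$\mathrm{opt}_\psi\le\psi^{\star\star}(0)+\varepsilon$" from "every $k$-DT has error at least $1/2-\varepsilon$".*

**Proof:** A tangent to $\psi^{\star\star}$ at $0$ gives some $s$ with $\psi(x)\ge\psi^{\star\star}(0)(1-sx)_+$ for all $x$. So the least hinge risk is at most $\mathrm{opt}_\psi/\psi^{\star\star}(0)$, and the algorithm errs on at most half of this. For hardness, take the centered $Y$ of Lemma 1. It has $h(Y)=1$ by Jensen's inequality, and Theorem 5(b) applies. □

The comparison of [4] is among convex surrogates. Corollary 1 compares hinge minimization with every polynomial-time algorithm that outputs a tree of constant size. Unless P = NP, none bounds its error by a smaller multiple of $\mathrm{opt}_\psi$, whatever the loss $\psi$.

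## 7 Examples and Limits

For $0<\lambda\le1$, the *leaky ramp* equals $(1-x)_+$ for $x\ge0$ and $1-\lambda x$ for $x<0$. It moves from hinge loss to the bounded ramp loss as $\lambda$ decreases.

Its convex minorants have slopes at least $-\lambda$ and are non-positive on $[1,\infty)$, so its envelope is $\lambda(1-x)_+$. In (6), taking $s=1$ shows that $\rho=1/\lambda$ suffices, and taking $X=0$ shows that it is needed. The signatures of the loss and of its envelope are $(1+\lambda)\min\{\eta,1-\eta\}$ and $2\lambda\min\{\eta,1-\eta\}$. Thus, reducing the slope on misclassified examples by some factor costs exactly that factor in approximability over linear separators.

A loss that is $o(|x|)$ on both sides has a constant envelope, hence a null one. This covers the sigmoid, ramp and Savage [21] losses, and also unbounded ones such as $\log(1+(1-x)_+)$.

**Table 1.** Thresholds for some calibrated losses. The last column is the best factor in Corollary 1.

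| $\psi$ | $\psi^{\star\star}$ | $\rho_{\mathrm{LS}}(\psi)$ | $\rho_{\mathrm{DT}}(\psi,\psi)$ | error factor |
|---|---|---|---|---|
| convex | $\psi$ | $1$ | $1$ | $1/(2\psi(0))$ |
| leaky ramp | $\lambda(1-x)_+$ | $1/\lambda$ | $(1+\lambda)/(2\lambda)$ | $1/(2\lambda)$ |
| sublinear on both sides | $0$ | $\infty$ | $\infty$ | $\infty$ |

The results have three limits.

First, for losses that grow at least quadratically on both sides, Theorem 3 gives hardness, but we have not determined the threshold.

Second, the lower bounds concern worst-case samples, with unbounded dimension and norm. With a fixed Euclidean margin, polynomial-time algorithms can do better [5].

Third, the lower bounds concern linear separators and trees of constant size. Some restriction of this kind is needed in Theorem 5. A separator that realizes $Y$ takes boundedly many values on the sample, so its sign is a polynomial of bounded degree in the observation. Hinge minimization over monomials, followed by a threshold, then reaches error at most $\mathbf{Pr}[Y\le0]$. We leave open whether Theorem 4(b) and Corollary 1 extend to all efficient learners for Lipschitz losses, under assumptions like those of [9,26].

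## References

1. Arora, S., Babai, L., Stern, J., Sweedyk, Z.: The hardness of approximate optima in lattices, codes, and systems of linear equations. Journal of Comp. Syst. Sci. 54 (1997)
2. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. Journal of the ACM 45 (1998)
3. Bartlett, P., Jordan, M., McAuliffe, J.D.: Convexity, classification, and risk bounds. Journal of the Am. Stat. Assoc. 101, 138–156 (2006)
4. Ben-David, S., Loker, D., Srebro, N., Sridharan, K.: Minimizing the misclassification error rate using a surrogate convex loss. In: ICML (2012)
5. Ben-David, S., Simon, H.U.: Efficient learning of linear perceptrons. In: NIPS 13 (2000)
6. Bentkus, V.: A Lyapunov-type bound in $\mathbb R^d$. Theory of Probability and Its Applications 49 (2005)
7. Bhattacharyya, A., Ghoshal, S., Saket, R.: Hardness of learning noisy halfspaces using polynomial thresholds. In: COLT (2018)
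8. Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. Theory of Computing 13 (2017)
9. Daniely, A.: Complexity theoretic limitations on learning halfspaces. In: STOC (2016)
10. Daniely, A., Linial, N., Shalev-Shwartz, S.: The complexity of learning halfspaces using generalized linear methods. In: COLT (2014)
11. Feige, U.: A threshold of $\ln n$ for approximating set cover. Journal of the ACM 45 (1998)
12. Feldman, V., Gopalan, P., Khot, S., Ponnuswami, A.K.: On agnostic learning of parities, monomials, and halfspaces. SIAM J. on Computing 39 (2009)
13. Feldman, V., Guruswami, V., Raghavendra, P., Wu, Y.: Agnostic learning of monomials by halfspaces is hard. SIAM J. on Computing 41 (2012)
14. Ghoshal, S., Saket, R.: Hardness of learning DNFs using halfspaces. In: STOC (2021)
15. Guruswami, V., Raghavendra, P.: Hardness of learning halfspaces with noise. SIAM J. on Computing 39 (2009)
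16. Guruswami, V., Raghavendra, P., Saket, R., Wu, Y.: Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. on Algorithms 12 (2016)
17. Kalai, A., Klivans, A., Mansour, Y., Servedio, R.: Agnostically learning halfspaces. SIAM J. on Computing 37 (2008)
18. Khot, S.: Hardness results for coloring 3-colorable 3-uniform hypergraphs. In: FOCS (2002)
19. Khot, S., Saket, R.: On the hardness of learning intersections of two halfspaces. Journal of Comp. Syst. Sci. 77 (2011)
20. Long, P., Servedio, R.: Random classification noise defeats all convex potential boosters. Machine Learning 78 (2010)
21. Masnadi-Shirazi, H., Vasconcelos, N.: On the design of loss functions for classification: theory, robustness to outliers, and SavageBoost. In: NIPS 21 (2008)
22. Nock, R., Nielsen, F.: Intrinsic geometries in learning. In: ETVC 2008. LNCS, vol. 5416, pp. 175–215. Springer (2009)
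23. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? In: STOC (2008)
24. Raz, R.: A parallel repetition theorem. SIAM J. on Computing 27 (1998)
25. Šíma, J.: Training a single sigmoidal neuron is hard. Neural Computation 14 (2002)
26. Tiegel, S.: Hardness of agnostically learning halfspaces from worst-case lattice problems. In: COLT (2023)
27. Yu, Y., Aslan, Ö., Schuurmans, D.: A polynomial-time form of robust regression. In: NIPS 25 (2012)
28. Zadrozny, B., Elkan, C.: Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. In: ICML (2001)
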